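\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\tOR}{\widetilde{OR}}
\newcommand{\toP}{\xrightarrow{P}}

\begin{document}
\title{An Elementary Proof of Bootstrap Validity for the Pointwise Odds Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pointwise odds ratio describes how the association in a two-way contingency table changes with a continuous covariate. Hui and Geenens proposed an amended kernel estimator of its logarithm, and their main theorem states that the multinomial-1 bootstrap estimates the distribution of this estimator consistently. Their proof quotes two limit theorems for kernel regression, one for the sample and one for the bootstrap. We give a short proof that needs neither. A first moment bound replaces the pilot estimator by a smooth nonrandom function, after which one application of Lindeberg's theorem gives both limits. The kernel need not be smooth or bounded, and two derivatives of the model suffice. We also derive their bias expansion directly, using the scale invariance of the odds ratio, and show that it requires a mild lower bound on the amendment.
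\end{abstract}

\section{Introduction} \label{sec:intro}
Let two binary variables $R$ and $S$ be cross-classified in a $2\times2$ table, and let a continuous covariate $X$ be recorded with them. Writing $p_{ij}(x)=P(R=i,S=j\mid X=x)$, their association at $X=x$ is measured by the pointwise odds ratio
\[
OR(x)=\frac{p_{11}(x)p_{22}(x)}{p_{12}(x)p_{21}(x)}.
\]
Kernel estimators of this quantity go back to \citet{gs10} and \citet{csg11}. \citet{hg12a}, henceforth HG, added a small amendment to each estimated probability in the manner of \citet{haldane55}. They expanded the bias of the resulting estimator (their Lemma A.2), and built confidence intervals from the multinomial-1 bootstrap of \citet{hg12b}. Their main theorem (Theorem A.3) is the validity of this bootstrap.

HG obtain the theorem by linearizing the logarithm and quoting two results: the asymptotic normality of the estimated probabilities \citep{gs10}, and the consistency of the bootstrap for discrete regression \citep{rc93}. The difficulty lies in the second. Moreover, it is quoted one cell at a time, whereas the odds ratio depends on the joint law of the four cells.

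What makes such results delicate is that the bootstrap responses are drawn from a pilot estimator, so that the bootstrap bias is the smoothing bias of a random curve. The classical account is that of \citet{hm91}, who oversmooth the pilot so that its curvature estimates the true curvature. Closer to our argument is the work of \citet{fvv10} on functional regression, where the pilot is split into its expectation and a fluctuation, and the latter is controlled uniformly near the point of interest.

In this paper we keep the idea of splitting the pilot, but center it at the ratio of the expectations of its numerator and denominator. This ratio is explicit, and it is smooth whatever the kernel. The fluctuation about it need only be bounded in mean, one point at a time. As a result, the proof involves no uniform convergence, no derivative of a random function and no multivariate limit theorem, and it quotes nothing from kernel regression or bootstrap theory. The sampling distribution needs no separate argument, being the case in which the fluctuation is zero. The proof is in Appendix \ref{app:boot}. Appendix \ref{app:bias}, which is independent of it, treats the bias.

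\section{Estimating the pointwise odds ratio} \label{sec:setup}
We index the cells by $c=ij\in\{11,12,21,22\}$, give them the signs $s_c=(-1)^{i+j}$, and write $p=(p_c)$. The sampling model is that of HG.

\begin{ass} \label{ass:model}
The pairs $(X_k,Z_k)$, $k\geq1$, are i.i.d., and the first $n$ are observed. The covariate $X_k$ has density $f$, and given $X_k$ the vector $Z_k=(Z_k^c)$ of cell indicators is $\mathrm{Multinomial}(1,p(X_k))$.
\end{ass}

For a kernel $K$ and a bandwidth $h$, the Nadaraya--Watson estimator of $p(t)$ is
\begin{equation} \label{eqn:nw}
\widehat p^{\,h}(t)=\sum_{k=1}^nK\Big(\frac{t-X_k}{h}\Big)Z_k\Big/\sum_{k=1}^nK\Big(\frac{t-X_k}{h}\Big).
\end{equation}
If the denominator vanishes we set every coordinate to $1/4$, so that the estimate is always a probability vector. Throughout, $x$ is a fixed interior point of the support of $X$, and
\[
N=nh,\qquad K_k=K\Big(\frac{x-X_k}{h}\Big),\qquad \widehat f=\frac1N\sum_{k=1}^nK_k .
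\]
We also put $\nu_0=\int K^2(u)\,du$ and $\kappa_2=\int u^2K(u)\,du$. Finally, let
\[
L(v)=\sum_cs_c\log v_c,\qquad v\in(0,\infty)^4,
\]
so that $\log OR(x)=L(p(x))$.

\section{The amended estimator of $\log OR(x)$} \label{sec:amended}
\subsection{Motivation}
The plug-in estimator $L(\widehat p^{\,h}(x))$ breaks down when some cell has no observation near $x$. HG therefore use
\[
\log\tOR^h(x)=L(\widehat p^{\,h}(x)+\varepsilon),
\]
where the nonrandom number $\varepsilon=\varepsilon_n(x)>0$ is added to every coordinate. Since $\sum_cs_c=0$, the function $L$ is unchanged when its argument is multiplied by a positive scalar. Hence, whenever $\widehat f>0$,
\begin{equation} \label{eqn:scale}
\log\tOR^h(x)=L(V),\qquad V=\frac1N\sum_{k=1}^nK_k(Z_k+\varepsilon).
\end{equation}
The random denominator has disappeared and $V$ is a sum of i.i.d.\ terms. The bias can thus be found without knowing any moment of the ratio (\ref{eqn:nw}).

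\subsection{The effect of $\varepsilon$}
Let $b_c=p_c''/2+p_c'f'/f$. From (\ref{eqn:scale}) we recover in Appendix \ref{app:bias} the expansion of HG,
\begin{equation} \label{eqn:bias}
\begin{split}
E\log\tOR^h(x)-\log OR(x)={}&h^2\kappa_2\sum_c\frac{s_cb_c(x)}{p_c(x)}
+\Big(\varepsilon-\frac{\nu_0}{2Nf(x)}\Big)\sum_c\frac{s_c}{p_c(x)}\\
&+O(\varepsilon^2)+o(N^{-1}),
\end{split}
\end{equation}
for every $\varepsilon\to0$ with $\log\log(1/\varepsilon)=o(N)$. This covers their recommended amendment $\varepsilon=\nu_0/(2Nf(x))$, which removes the second term. HG impose no lower bound on $\varepsilon$, but we show by example that one is needed.

\section{Bootstrap confidence intervals} \label{sec:ci}
The multinomial-1 bootstrap keeps the covariates and, given the data, draws independent responses
\[
Z_k^*\sim\mathrm{Multinomial}(1,\widehat p^{\,g}(X_k)),\qquad k=1,\dots,n,
\]
where $g$ is a pilot bandwidth larger than $h$. Let $\widehat p^{\,*h}$ be (\ref{eqn:nw}) computed from the $Z_k^*$. The scaled estimation error and its bootstrap version are
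\begin{align*}
T&=\sqrt N\,\big\{L(\widehat p^{\,h}(x)+\varepsilon)-L(p(x))\big\},\\
T^*&=\sqrt N\,\big\{L(\widehat p^{\,*h}(x)+\varepsilon)-L(\widehat p^{\,g}(x)+\varepsilon)\big\}.
\end{align*}
With $P^*$ denoting probability given the data, Theorem \ref{thm:main} shows that
\begin{equation} \label{eqn:main}
\sup_{z\in\mathbb R}\big|P(T<z)-P^*(T^*<z)\big|\toP0
\end{equation}
whenever $\sqrt N\varepsilon\to0$. Fixing $z$ and taking $\varepsilon=\nu_0/(2Nf(x))$ gives Theorem A.3 of HG. Both laws in fact converge to $\mathcal N(0,\sigma^2)$, where
\[
\sigma^2=\frac{\nu_0}{f(x)}\sum_c\frac1{p_c(x)}.
\]
The bootstrap quantiles $l^*$ and $u^*$ of $T^*$ at levels $\alpha/2$ and $1-\alpha/2$ therefore converge in probability to those of this normal law, and the interval
\[
\Big(\log\tOR^h(x)-u^*/\sqrt N,\ \log\tOR^h(x)-l^*/\sqrt N\Big)
\]
covers $\log OR(x)$ with probability tending to $1-\alpha$.

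The reason for (\ref{eqn:main}) is a comparison of scales. The pilot lies within $O((ng)^{-1/2})$, in mean, of a nonrandom function with bounded second derivative. Averaging over a window of width $h$ does not increase the order of this error, and it biases the nonrandom function by $O(h^2)$. After multiplication by $\sqrt N$ these two errors are of orders $\sqrt{h/g}$ and $\sqrt{nh^5}$, and both vanish.

\section{Concluding remarks}
We have derived the validity of the multinomial-1 bootstrap from first and second moments and the scalar central limit theorem. Oversmoothing of the pilot enters only through $h/g\to0$, so $g$ need not exceed the order $n^{-1/5}$. Like the theorem of HG, the result is of first order, concerns one point $x$, and assumes nonrandom bandwidths. Simultaneous bands and data-driven bandwidths would require further arguments.

\appendix
\section{Proofs} \label{app:proofs}
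We work under the following conditions.

\begin{ass} \label{ass:smooth}
The functions $f$ and $p_c$ are positive and twice continuously differentiable on an interval $J=[x-2\delta,x+2\delta]$, for some $\delta>0$.
\end{ass}
\begin{ass} \label{ass:kernel}
The kernel $K:\mathbb R\to[0,\infty)$ is a symmetric probability density that vanishes outside $[-1,1]$, and $\nu_0<\infty$.
\end{ass}
\begin{ass} \label{ass:h}
As $n\to\infty$, $nh\to\infty$ and $nh^5\to0$.
\end{ass}

These hold in the setting of HG, who assume four derivatives and whose amendment is defined through $\nu_0$.

Put $I=[x-\delta,x+\delta]$, and take $n$ so large that the bandwidths are below $\delta$. Then $K_k>0$ implies $|X_k-x|\leq h$ and so $X_k\in I$; terms with $K_k=0$ are omitted from all sums. For vectors we write $|v|=\sum_c|v_c|$. The letter $C$ denotes constants that depend only on $f$, $p$, $K$ and $J$. Expectations of kernel sums are computed by the substitution $X_k=x-hu$, which gives for example
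\begin{equation} \label{eqn:moments}
E\sum_kK_k^j=N\int K^j(u)f(x-hu)\,du\leq CN,\qquad j=1,2.
\end{equation}

We use Slutsky's lemma and two other textbook facts. Lindeberg's theorem \citep[Theorem 27.2]{bill95} says that if the $\xi_{nk}$ are centered and independent for each $n$, with $\sum_kE\xi_{nk}^2\to s^2>0$ and $\sum_kE(\xi_{nk}^2;|\xi_{nk}|>a)\to0$ for every $a>0$, then $\sum_k\xi_{nk}$ converges in law to $\mathcal N(0,s^2)$. P\'olya's theorem says that distribution functions converging to a continuous distribution function do so uniformly.

\subsection{An Expansion for the Bias of $\log\tOR^h(x)$} \label{app:bias}

\begin{lem} \label{lem:bias}
Let Assumptions \ref{ass:model} and \ref{ass:smooth}--\ref{ass:h} hold, let $f$ and $p$ be four times differentiable at $x$, and let $0<\varepsilon\to0$. Then, for some $\gamma>0$, (\ref{eqn:bias}) holds with the additional remainder $O(e^{-\gamma N}\log(1/\varepsilon))$. This remainder is $o(N^{-1})$ if $\log\log(1/\varepsilon)=o(N)$.
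\end{lem}

\begin{proof}
Functions without an argument are evaluated at $x$. With $V$ as in (\ref{eqn:scale}), let $\mu=EV$ and $\tau_c=V_c/\mu_c-1$. By Taylor's formula and the symmetry of $K$,
\begin{align*}
\mu_c&=\int K(u)f(x-hu)\{p_c(x-hu)+\varepsilon\}\,du\\
&=fp_c\Big\{1+\frac{\varepsilon+h^2\kappa_2b_c}{p_c}+\frac{h^2\kappa_2f''}{2f}+O(h^4+h^2\varepsilon)\Big\}.
\end{align*}
On taking logarithms, the terms that do not depend on $c$ cancel in $L$. Since $h^4=o(N^{-1})$,
\begin{equation} \label{eqn:Lmu}
L(\mu)=\log OR(x)+\sum_cs_c\frac{\varepsilon+h^2\kappa_2b_c}{p_c}+O(\varepsilon^2)+o(N^{-1}).
\end{equation}
The variables $W_k=K_k(Z_k^c+\varepsilon)$ are i.i.d., with $EW_k=h\mu_c$ and $EW_k^2/h\to\nu_0fp_c$. Hence
\begin{equation} \label{eqn:tau}
E\tau_c=0,\qquad NE\tau_c^2\to\frac{\nu_0}{fp_c}.
\end{equation}
Equations (\ref{eqn:Lmu}) and (\ref{eqn:tau}) account for all the terms of (\ref{eqn:bias}), so it remains to bound the mean of
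\[
\rho=\log\tOR^h(x)-L(\mu)-\sum_cs_c(\tau_c-\tau_c^2/2).
\]
On the event $A=\{\min_c\tau_c\geq-1/2\}$, (\ref{eqn:scale}) gives $\rho=\sum_cs_c\{\log(1+\tau_c)-\tau_c+\tau_c^2/2\}$. Off $A$ we have $|\tau|>1/2$, while $|L(\mu)|\leq C$ and $|\log\tOR^h(x)|\leq2\log(1+1/\varepsilon)$. In both cases,
\begin{equation} \label{eqn:rho}
|\rho|\leq C|\tau|^2\min(1,|\tau|)+2\log(1+1/\varepsilon)(1-\mathbf 1_A).
\end{equation}

The summands of $\sqrt N\tau_c$ are at most $C(K_k+h)/\sqrt N$ in absolute value. They satisfy Lindeberg's condition, because $\int K^2\mathbf 1\{K>a\sqrt N\}\to0$ for every $a>0$. Thus $N\tau_c^2$ converges in law to a variable whose mean is the limit in (\ref{eqn:tau}). Nonnegative variables that converge in law, with means converging to the finite mean of the limit, are uniformly integrable \citep[Theorem 3.6]{bill99}. As $\tau\toP0$, the first term of (\ref{eqn:rho}) therefore has mean $o(N^{-1})$.

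For the second term we use the usual lower tail bound for nonnegative summands \citep[see][]{maurer03}. For $\lambda>0$, the inequality $e^{-y}\leq1-y+y^2/2$ on $y\geq0$ gives $Ee^{-\lambda W_k}\leq\exp(-\lambda h\mu_c+C\lambda^2h)$. By Markov's inequality,
\[
P(\tau_c<-1/2)\leq\exp\{-N(\lambda\mu_c/2-C\lambda^2)\}\leq e^{-\gamma N}
\]
for a small fixed $\lambda$ and some $\gamma>0$. Hence $1-P(A)\leq4e^{-\gamma N}$.
\end{proof}

To see that (\ref{eqn:bias}) cannot hold for every $\varepsilon\to0$, take $p\equiv(1/3,1/6,1/6,1/3)$, fix $n$, and let $w=P(K_1>0)$. As $\varepsilon\downarrow0$, bounded convergence gives
\[
\frac{E\log\tOR^h(x)}{\log\varepsilon}\to\sum_cs_cP(\widehat p^{\,h}_c(x)=0)=2(1-w/3)^n-2(1-w/6)^n<0.
\]
The bias thus tends to infinity if $\varepsilon_n$ decreases fast enough.

\subsection{Consistency of the Multinomial-1 Bootstrap} \label{app:boot}

\begin{ass} \label{ass:g}
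As $n\to\infty$, $g\to0$ and $h/g\to0$.
\end{ass}

HG assume $n^{-1/5}=o(g)$, which together with Assumption \ref{ass:h} implies $h/g\to0$. They leave implicit that the bandwidth $g$ tends to zero; we check after the proof that this cannot be dropped. The first lemma concerns the weights, and the second the pilot.

\begin{lem} \label{lem:weights}
Under Assumptions \ref{ass:model} and \ref{ass:smooth}--\ref{ass:h},
\[
\widehat f\toP f(x),\qquad\frac1N\sum_kK_k^2\toP\nu_0f(x),\qquad\frac1N\max_kK_k^2\toP0.
\]
\end{lem}

\begin{proof}
If $K$ is bounded, the third claim is trivial. The first two quantities then have variances $O(N^{-1})$ and, by (\ref{eqn:moments}), means tending to $f(x)\int K$ and $f(x)\int K^2$. In general, replacing $K$ by $K\mathbf 1\{K\leq B\}$, with $B\geq1$, changes each of the three quantities by at most $C\int K^2\mathbf 1\{K>B\}$ in $L^1$, uniformly in $n$. Let $B\to\infty$.
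\end{proof}

\begin{lem} \label{lem:pilot}
Let Assumptions \ref{ass:model} and \ref{ass:smooth}--\ref{ass:g} hold, and let $q$ be either $p$ or $\widehat p^{\,g}$. Then $q=m+\Delta$ on $I$, where $m=m_n$ is nonrandom, $|m'|+|m''|\leq C$, $m(x)\to p(x)$, and
\begin{equation} \label{eqn:Delta}
E|\Delta(x)|\leq\frac{C}{\sqrt{ng}},\qquad
E\big(|\Delta(X_k)|\bigm|X_k\big)\leq\frac{C}{\sqrt{ng}}\quad\text{on }\{X_k\in I\}.
\end{equation}
\end{lem}

\begin{proof}
For $q=p$ take $m=p$ and $\Delta=0$. For $q=\widehat p^{\,g}$ and $t\in I$, put
\[
\widehat r(t)=\frac1{ng}\sum_{l=1}^nK\Big(\frac{t-X_l}{g}\Big)Z_l,\qquad
r(t)=E\widehat r(t)=\int K(u)\,(fp)(t-gu)\,du,
\]
and take $m=r/|r|$. Derivatives of the integral fall on $fp$, so $r$, $r'$ and $r''$ are bounded uniformly in $n$. Since $|r|=\sum_cr_c\geq\min_Jf>0$, so are $m'$ and $m''$. Also $r(x)\to f(x)p(x)$, whence $m(x)\to p(x)$.

We have $\widehat r=|\widehat r|\,q$, even when $\widehat r=0$, and therefore
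\[
|r|\,\Delta=(\widehat r-r)+(|r|-|\widehat r|)\,q .
\]
As $|q|=1$, this gives $|\Delta|\leq2|\widehat r-r|/|r|\leq C|\widehat r-r|$ (the first step is the familiar inequality for normalized vectors of \citealp{ms58}). Each coordinate of $\widehat r(t)$ has variance at most $\nu_0\max_Jf/(ng)$, so $E|\widehat r(t)-r(t)|\leq C/\sqrt{ng}$ for every $t\in I$. This proves the first bound in (\ref{eqn:Delta}).

Conditioning on $X_k=t$ affects only the $k$th summand of $\widehat r(t)$, whose mean norm changes from $|r(t)|/n$ to $K(0)/(ng)$. By the triangle inequality, it increases $E|\widehat r(t)-r(t)|$ by at most the sum of these two numbers, which is at most $C/(ng)$. Since $ng\to\infty$, the second bound follows.
\end{proof}

\begin{thm} \label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:smooth}--\ref{ass:g} hold, and let $\varepsilon>0$ satisfy $\sqrt N\varepsilon\to0$. Then, with $\Phi$ the standard normal distribution function,
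\[
\sup_z|P(T<z)-\Phi(z/\sigma)|\to0,\qquad\sup_z|P^*(T^*<z)-\Phi(z/\sigma)|\toP0 .
\]
In particular, (\ref{eqn:main}) holds.
\end{thm}

\begin{proof}
We treat the two statistics together, with the following notation.
\begin{center}
\begin{tabular}{lccccl}
\toprule
&$U$&$Y_k$&$q$&$\eta$&$\mathcal F$ is generated by\\
\midrule
Sample&$T$&$Z_k$&$p$&$0$&$(X_k)_{k\leq n}$\\
Bootstrap&$T^*$&$Z_k^*$&$\widehat p^{\,g}$&$\varepsilon$&$(X_k,Z_k)_{k\leq n}$\\
\bottomrule
\end{tabular}
\end{center}
In either case, given $\mathcal F$ the $Y_k$ are independent and $\mathrm{Multinomial}(1,q(X_k))$, and
\[
U=\sqrt N\,\{L(\widehat q+\varepsilon)-L(q(x)+\eta)\},
\]
where $\widehat q$ is the estimate (\ref{eqn:nw}) at $x$ computed from the $Y_k$. The symbols $E$, $o_P$ and $O_P$ refer to the joint law of all the variables.

\emph{Step 1: reduction to a centered sum.} With $q=m+\Delta$ as in Lemma \ref{lem:pilot},
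\begin{equation} \label{eqn:split}
\widehat f\sqrt N\,\{\widehat q-q(x)\}=M+D+\frac1{\sqrt N}\sum_kK_k\Delta(X_k)-\widehat f\sqrt N\Delta(x),
\end{equation}
where
\[
M=\frac1{\sqrt N}\sum_kK_k\{Y_k-q(X_k)\},\qquad D=\frac1{\sqrt N}\sum_kK_k\{m(X_k)-m(x)\}.
\]
By (\ref{eqn:moments}), (\ref{eqn:Delta}) and Markov's inequality, the last two terms of (\ref{eqn:split}) are $O_P(\sqrt{h/g})=o_P(1)$. The summands of $D$ are i.i.d.\ with norm at most $ChK_k/\sqrt N$, so each coordinate of $D$ has variance $O(h^2)$. Furthermore,
\begin{align*}
ED&=\sqrt N\int K(u)\{m(x-hu)-m(x)\}f(x-hu)\,du\\
&=\sqrt N\int K(u)\{-hu\,m'(x)f(x)+O(h^2)\}\,du=O(\sqrt{nh^5})
\end{align*}
by the symmetry of $K$. Hence $D=o_P(1)$. Given $\mathcal F$, the summands of $M$ are independent and centered, so $E|M|^2\leq CN^{-1}E\sum_kK_k^2\leq C$. Since $\widehat f\toP f(x)$, we conclude that
\[
\sqrt N\,\{\widehat q-q(x)\}=M/f(x)+o_P(1)=O_P(1).
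\]
Now $q(x)\toP p(x)$ by Lemma \ref{lem:pilot}, so both arguments of $L$ in $U$ tend to $p(x)$ in probability. Let $d=(s_c/p_c(x))$ be the gradient of $L$ at that point. As $\sqrt N(\varepsilon-\eta)\to0$, the mean value theorem yields
\begin{equation} \label{eqn:linear}
U=d^\top M/f(x)+\zeta,\qquad\zeta=o_P(1).
\end{equation}

\emph{Step 2: the variance.} If $Y\sim\mathrm{Multinomial}(1,\pi)$, then $d^\top Y$ has variance $\psi(\pi)=\sum_cd_c^2\pi_c-(d^\top\pi)^2$. This function is Lipschitz on probability vectors, and $\psi(p(x))=\sum_c1/p_c(x)$ because $d^\top p(x)=\sum_cs_c=0$. When $K_k>0$, Lemma \ref{lem:pilot} gives
\[
E\big(|q(X_k)-p(x)|\bigm|X_k\big)\leq C/\sqrt{ng}+Ch+|m(x)-p(x)|,
\]
a nonrandom bound that tends to zero. By (\ref{eqn:moments}) and Lemma \ref{lem:weights},
\begin{equation} \label{eqn:var}
\mathrm{Var}(d^\top M\mid\mathcal F)=\frac1N\sum_kK_k^2\psi(q(X_k))=\frac{\psi(p(x))}N\sum_kK_k^2+o_P(1)\toP f(x)^2\sigma^2 .
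\end{equation}

\emph{Step 3: the limit.} The summands of $d^\top M$ are bounded by $C\max_kK_k/\sqrt N$, which tends to zero in probability by Lemma \ref{lem:weights}. So does $E(\min(1,|\zeta|)\mid\mathcal F)$, since its mean tends to zero. Every subsequence thus has a further subsequence along which these two limits and (\ref{eqn:var}) hold almost surely. Along it, for almost every realization of the data, Lindeberg's theorem applies to $d^\top M$ given $\mathcal F$, the Lindeberg sums being eventually zero. By (\ref{eqn:linear}), Slutsky's lemma and P\'olya's theorem, $P(U<z\mid\mathcal F)\to\Phi(z/\sigma)$ uniformly in $z$. As the initial subsequence was arbitrary,
\[
\sup_z|P(U<z\mid\mathcal F)-\Phi(z/\sigma)|\toP0 .
\]
For $U=T^*$ this is the second assertion. For $U=T$, taking expectations and using bounded convergence gives the first.
\end{proof}

Finally, suppose that $g<\delta$ were held fixed. Then $m$ would not depend on $n$, and the same proof with $m(x)$ in place of $p(x)$ would give $T^*$ the limiting variance $\nu_0f(x)^{-1}\sum_c1/m_c(x)$. If all $p_c(x)$ equal $1/4$ and $p_{11}>1/4$ on $J\setminus\{x\}$, then $m_{11}(x)>1/4$, so that $\sum_c1/m_c(x)>16=\sum_c1/p_c(x)$ and (\ref{eqn:main}) fails. The condition $g\to0$ is therefore also needed in the statement of HG.

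\end{document}
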